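# Hindsight Suffices for Every Sensor Exactly When Few Latent Regions Are Worth Observing

Claude

*Autonomous unpublished manuscript*

**Abstract.** When latent states are revealed after each training episode, a POMDP with low-rank latent dynamics can be learned with no structural assumption on its sensor. We determine how far this extends. To each latent MDP we assign a *star number*: the largest number of disjoint regions, each of which would be valuable to observe on top of a common sensor. For every known latent MDP, the worst-case sample complexity over sensor classes $\Theta$ is the star number times $\log|\Theta|$, up to logarithms and polynomial factors in the horizon and accuracy. The upper bound uses only hindsight, while the lower bound allows a resettable simulator. For unknown noisy dynamics and arbitrary rewards, we deduce that low rank can be weakened to approximate coverability and no further. Finally, we give a linear mixture MDP in which seeing the state during the episode is exponentially more useful than seeing it afterwards.

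## 1 Introduction

Learning in a partially observable Markov decision process (POMDP) can take exponentially many episodes. Lee, Agarwal, Dann and Zhang (2023) showed that the picture changes if the latent states are disclosed at the end of each training episode. They call this a hindsight observable MDP (HOMDP). Suppose that the transition function lies in a class $\mathcal T$ and has rank $d$, and that the emission function, or *sensor*, lies in a class $\Theta$. With $A$ actions, horizon $H$ and total reward in $[0,1]$, their algorithm HOP-V finds an $\epsilon$-optimal policy in

$$\widetilde{\mathcal O}\big(AH^3d\,\log(|\mathcal T||\Theta|)/\epsilon^2\big) \tag{1}$$

episodes. The class $\Theta$ is arbitrary. They ask whether low rank can be replaced by the broader conditions of MDP theory, such as low Bellman rank, or by new conditions suited to HOMDPs. They also infer from their tabular lower bound that disclosing the state immediately gives no minimax advantage over disclosing it afterwards.

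To see the obstacle, consider a robot that must read a label before acting. Its camera can read the label from only one of many poses. The robot may know its dynamics perfectly and be told the label after every attempt, and it must still search for that pose. The latent MDP shows no trace of this search, since an agent who sees the state never needs the camera.

We prove that, when the dynamics are known, searches of this kind are the only obstacle. This holds even though a sensor class may spread weak, overlapping signals over many states, and some of those states may be reachable only with the help of earlier signals.

**Our contributions.**

1. We define the star number $\mathfrak s$ of a latent MDP and give a hindsight algorithm that learns any sensor class in $\mathcal O((\mathfrak s+1)H^3\log|\Theta|/\epsilon^2)$ episodes (Theorem 4.1).
2. For *every* latent MDP, we construct sensor classes that require $\widetilde\Omega(\mathfrak s\log|\Theta|/H)$ episodes, even with a simulator (Theorem 5.1). The two bounds evaluate $\mathfrak s$ at arbitrarily close accuracy levels.
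3. For unknown dynamics in which no transition is nearly deterministic, we show that a polynomial guarantee for all rewards and sensor classes holds exactly when the dynamics are approximately coverable (Theorem 6.1 and Proposition 6.2).
4. We separate hindsight from immediate state access exponentially, in a problem that hindsight solves efficiently if either the dynamics or the sensor is known (Theorem 6.3).

## 2 Related Work

Latent information at training time has been studied for latent MDPs (Kwon et al., 2021; Zhou et al., 2023), risk-sensitive POMDPs (Zhang et al., 2024), and distillation and asymmetric actor-critic methods (Cai et al., 2024). These works focus on small latent spaces. For large ones, the closest result is (1). The $\Omega(XY/\epsilon^2)$ lower bound of Lee et al., for $X$ states and $Y$ observations, uses a class with $\log|\Theta|\asymp XY$. It therefore does not show that any condition on the dynamics is needed.

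Amortila et al. (2024a) study general latent dynamics under *decodable* sensors, where each observation determines the state. Without hindsight, they show that most tractable MDP classes become intractable. With hindsight, they convert any sample-efficient algorithm for the latent class into one for the observed problem. Our Theorem 6.1 shows that no such conversion exists once decodability fails at a single step. Coverability was introduced by Xie et al. (2023), and Amortila et al. (2024b) study relaxations of it. Proposition 6.2 is a routine combination of the potential argument of Xie et al. with the analysis of HOP-V. The new part is its converse.

The decision-estimation coefficient (Foster et al., 2021) gives upper and lower bounds for an arbitrary fixed model class, and our algorithm follows the estimation-to-decisions template of that work. Our task is to bound the resulting game over all sensor classes by a property of the latent MDP. Analogous worst-case parameters include the star number of active learning (Hanneke and Yang, 2015), whose name we borrow, and the spanning capacity of a policy class (Jia et al., 2023). We also use the value of information (Howard, 1966), garbling of experiments (Blackwell, 1953), and the limited independence of random polynomials (Wegman and Carter, 1981).

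## 3 The Star Number of a Latent MDP

### 3.1 Preliminaries

A latent MDP $M=(T,r)$ has a finite layered state space $\mathcal X=\mathcal X_1\sqcup\dots\sqcup\mathcal X_H$ of size $X$ and a finite action set $\mathcal A$ of size $A\ge2$. The first layer is a single state; a random start costs one extra step. For $x\in\mathcal X_h$ with $h<H$, the distribution $T(\cdot|x,a)$ is supported on $\mathcal X_{h+1}$. The reward $r(x,a)\ge0$ is known, and $\sum_h r(x_h,a_h)\le1$ always.

A sensor $O$ assigns to each state a distribution $O(x)=O(\cdot|x)$ on a finite alphabet $\mathcal Y$. A policy chooses $a_h$, possibly at random, from $(y_{1:h},a_{1:h-1})$, where $y_h\sim O(x_h)$. We write $P_O^\pi$ and $\mathbb E^\pi_O$ for the law and expectation of $(x_{1:H},y_{1:H},a_{1:H})$. The expected total reward is $v_O(\pi)$, and $v_O^\star=\max_\pi v_O(\pi)$. The squared Hellinger distance is $D(p,q)=\sum_z(\sqrt{p(z)}-\sqrt{q(z)})^2$.

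### 3.2 Access to the latent state

The learner receives finite classes $\mathcal T\ni T_\star$ and $\Theta\ni O_\star$. We compare three forms of training, each of which can emulate the one before.

- **Hindsight.** The learner runs a policy and then sees $x_{1:H}$.
- **Foresight.** The learner sees $x_h$ before choosing $a_h$.
- **Simulator.** An episode consists of $H$ adaptive queries $(x,a)$. Each returns fresh samples from $O_\star(x)$ and $T_\star(\cdot|x,a)$.

In all cases the output $\hat\pi$ must act on observations alone. It must satisfy $v_{O_\star}(\hat\pi)\ge v^\star_{O_\star}-\epsilon$ with probability at least $2/3$.

Until Section 6, $T$ is known. For $L\ge1$, let $K_{\rm hind}(M,L,\epsilon)$ be the supremum, over all $\Theta$ with $\log|\Theta|\le L$, of the number of episodes that the best hindsight learner needs. Define $K_{\rm fore}$ and $K_{\rm sim}$ in the same way. Then $K_{\rm sim}\le K_{\rm fore}\le K_{\rm hind}$.

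### 3.3 Regions worth observing

For $S\subseteq\mathcal X$, let $O\oplus S$ be the sensor that draws $y\sim O(x)$ and emits $(y,x)$ if $x\in S$, and $(y,\bot)$ otherwise.

**Definition 3.1.** The *star number* $\mathfrak s(M,\epsilon)$ is the largest $N\ge0$ for which there are a sensor $O$ and pairwise disjoint sets $S_1,\dots,S_N\subseteq\mathcal X$ with

$$v^\star_{O\oplus S_i}\ge v^\star_O+\epsilon\qquad\text{for all }i\in[N].$$

**Example 1 (Tabular and low-rank dynamics).** Clearly $\mathfrak s(M,\epsilon)\le X$. Also, revealing $S$ adds at most the largest probability of visiting $S$. Hence $\mathfrak s(M,\epsilon)\le Hd/\epsilon$ when $T$ has rank $d$, by Lemma E.3.

**Example 2 (Deterministic dynamics).** A fixed action sequence is optimal, so $\mathfrak s(M,\epsilon)=0$ whatever the rank.

**Example 3 (Reading a label).** The first $H-1$ actions spell an address $u\in\{0,1\}^{H-1}$. The last state is $(u,b)$ for a fair coin $b$, and guessing $b$ pays $1$. The blank sensor and the sets $\{u\}\times\{0,1\}$ give $\mathfrak s(M,1/2)\ge2^{H-1}$.

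## 4 Learning with a Small Star Number

### 4.1 The algorithm

The algorithm maintains an estimate of the sensor. It divides its episodes between checking the best policy for that estimate and testing whether the true sensor is substantially more valuable.

**Algorithm 1.** Input: $M$, $\Theta$, $\epsilon$, $\alpha$, $K$. For $k=1,\dots,K$:

1. For each $h$, let $\nu_{k,h}(O)\propto\prod_{j<k}O(y_h^j|x_h^j)$ be a distribution on $\Theta$. Set $\bar O_k(x)=\sum_O\nu_{k,h}(O)\,O(x)$ for $x\in\mathcal X_h$.
2. Let $\hat\pi_k$ be optimal for $\bar O_k$, and let $\Theta_k^+=\{O\in\Theta: v_O^\star\ge v^\star_{\bar O_k}+\epsilon+\alpha/2\}$.
3. Choose a distribution $p_k$ on deterministic policies that maximizes $\min_{O\in\Theta^+_k}\mathbb E_{\pi\sim p_k}D(P^\pi_O,P^\pi_{\bar O_k})$. If $\Theta_k^+$ is empty, choose any $p_k$.
4. With probability $1/2$ set $\pi_k=\hat\pi_k$, and otherwise draw $\pi_k\sim p_k$. Run $\pi_k$ and record $(x^k_{1:H},y^k_{1:H})$ in hindsight.

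Return $\hat\pi_k$ for a uniformly random $k\in[K]$.

### 4.2 Sample complexity bound

**Theorem 4.1.** *For every latent MDP $M$ and all $\epsilon,\alpha\in(0,1]$, Algorithm 1 gives*

$$K_{\rm hind}(M,L,\epsilon+\alpha)\le\left\lceil\frac{1536\,(\mathfrak s(M,\epsilon)+1)\,H^3L}{\alpha^2}\right\rceil .$$

The proof is in Appendix A. Two comments are in order.

- The numbers of states, observations and actions do not appear.
- HOP-V does not satisfy such a bound. In Example 3, let address $0$ pay $1/2$ outright, and let a correct guess elsewhere pay $1/2+\xi$ for a tiny $\xi>0$. Then $\mathfrak s(M,\epsilon)=0$ for $\epsilon>\xi$. Suppose that the true sensor is blank and that, for each $u\ne0$, some candidate shows the coin only at $u$. An episode refutes at most one candidate, and optimism loses almost $1/4$ until all are refuted.

**Proof intuition.** Suppose that no policy is a good test against some distribution of valuable sensors. We turn this distribution into a star. Its center is the current estimate, modified to expose the state with a small probability, proportional to how much the valuable sensors deviate there on average. No policy encounters much average deviation, so the center gains little value. We then sample several valuable sensors and give each state to the one that the center imitates worst there. Revealing a sensor's own states lets us imitate it almost perfectly, so these disjoint sets are worth observing.

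## 5 Limits of Learning for Every Latent MDP

**Theorem 5.1.** *Let $M$ be any latent MDP, let $0<\alpha<\epsilon\le1$, and put $N=\mathfrak s(M,\epsilon)$.*

*(a) If $N\ge4H/\alpha$, then $K_{\rm sim}(M,\log N,\epsilon-\alpha)\ge N/(4H)$.*

*(b) Let $L\ge 1$ and $\iota=\log(72XL^2/\alpha^2)$. If $L\ge8H\iota$, then*

$$K_{\rm sim}(M,L,\epsilon-\alpha)\ge\frac{NL}{32H\iota}.$$

The proof is in Appendix B. Together with Theorem 4.1, part (b) shows that the product $\mathfrak s\cdot L$ is the correct dependence for each individual MDP. Part (a) gives a characterization with no reference to $X$.

**Corollary 5.2.** *For any family of latent MDPs, the following are equivalent:*

1. $K_{\rm hind}(M,L,\epsilon)\le\mathrm{poly}(H,L,1/\epsilon)$;
2. $K_{\rm sim}(M,L,\epsilon)\le\mathrm{poly}(H,L,1/\epsilon)$;
3. $\mathfrak s(M,\epsilon)\le\mathrm{poly}(H,1/\epsilon)$.

*Proof.* The first statement implies the second, and Theorem 4.1 shows that the third implies the first. Given the second, part (a) with $\alpha=\epsilon/2$ shows that either $N<8H/\epsilon$ or $N\le\mathrm{poly}(H,\log N,1/\epsilon)$. In both cases $N\le\mathrm{poly}(H,1/\epsilon)$. ∎

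Thus, for known dynamics, the minimax equivalence of hindsight and foresight noted by Lee et al. holds up to polynomial factors for every MDP separately. It even extends to simulators.

**Intuition for the construction.** One of the $N$ regions carries the useful signal, and the learner must find it. To obtain the factor $L$, we mask the signal with a random polynomial and let all other states emit noise. A policy that knows the polynomial reads the signal. To the learner, the first $\widetilde\Omega(L)$ samples from each region look like noise.

## 6 Unknown Latent Dynamics

### 6.1 How far low rank can be weakened

Guarantee (1) assumes a property of $T_\star$ alone and covers every reward. We now identify the weakest such property for noisy dynamics. Call $T$ *$\eta$-noisy* if all its transition probabilities are at most $1-\eta$. Any dynamics become $1/2$-noisy when an irrelevant fresh coin is appended to each successor state.

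Let $\mathcal D_h$ be the polytope of distributions of $x_h$ attainable by agents who see the latent states. It contains the distributions attainable under any sensor. Define

$$\mathrm{cov}(T,p)=\max_h\ \min\Big\{\|\mu\|_1:\ \mu\in\mathbb R_{\ge0}^{\mathcal X_h},\ \ \sum_x\big(q(x)-\mu(x)\big)_+\le p\ \text{ for all }q\in\mathcal D_h\Big\}.$$

At $p=0$ this is the state version of the coverability of Xie et al. (2023). A positive $p$ lets each policy leave mass $p$ uncovered.

**Theorem 6.1.** *Let $H\ge2$, let $T$ be any $\eta$-noisy transition function, and let $0<\epsilon<\eta/64$. Put $C=\mathrm{cov}(T,64\epsilon/\eta)$. There is a reward $r$ such that*

$$K_{\rm sim}((T,r),L,\epsilon)\ge\frac{CL}{480H\iota},\qquad\iota=\log(144L^2/\epsilon^2),$$

*whenever $L\ge\max\{1,\,8H\iota,\,2\log(1+C)\}$. The hard sensors display the latent state exactly at every step but one.*

**Proposition 6.2.** *For any finite classes $\mathcal T\ni T_\star$ and $\Theta\ni O_\star$, HOP-V learns an $\epsilon$-optimal policy from*

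$$\widetilde{\mathcal O}\Big(AH^3\,\mathrm{cov}\big(T_\star,\tfrac{\epsilon}{12H}\big)\log(|\mathcal T||\Theta|)/\epsilon^2\Big)$$

*hindsight episodes.*

Both are proved in Appendix C. They have the following consequences.

- Rank $d$ implies $\mathrm{cov}(T,0)\le d$, so Proposition 6.2 recovers (1).
- Consider a family of $\eta$-noisy dynamics with $A$ and $1/\eta$ polynomial in $H$. It admits a bound polynomial in $H$, $1/\epsilon$ and $\log(|\mathcal T||\Theta|)$, for all rewards and classes, if and only if $\mathrm{cov}(T,p)\le\mathrm{poly}(H,1/p)$. Knowing $T_\star$ does not change this criterion.
- No condition that every known MDP satisfies can replace low rank. This rules out low latent Bellman rank (Jiang et al., 2017) and witness rank (Sun et al., 2019), which are trivial when the latent hypothesis class contains only the truth.

### 6.2 Hindsight versus foresight

For a *fixed* reward and unknown dynamics, the forms of access are no longer equivalent.

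**Theorem 6.3.** *For every $n\ge1$ there are a reward $r$ and a class $\mathcal T$ of size $2^n$, with $A=2$ and $H=3n+1$, such that the transition at each step is a mixture of two known kernels and the following hold.*

*(a) If $T_\star$ is known, hindsight learns any $\Theta$ with $\log|\Theta|\le L$ in $\mathcal O(H^4L/\epsilon^3)$ episodes.*

*(b) If $O_\star$ is known, whatever it is, hindsight needs at most $\lceil2/\epsilon\rceil$ episodes.*

*(c) If both are unknown, foresight learns any such $\Theta$ in $\mathcal O(H^4L/\epsilon^3)$ episodes.*

*(d) If both are unknown, there is a class $\Theta$ of size $2^n$ for which hindsight needs at least $2^n/6-1$ episodes at $\epsilon=1/2$.*

**Intuition for the construction.** There are $2^n$ doors, each locked by a fresh random password. Passing any door discloses which one leads to the reward, but the sensor shows the password only at the rewarding door. Foresight opens an arbitrary door. Hindsight learns each password after it has expired. The proof is in Appendix D.

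## 7 Discussion

With known dynamics, hindsight removes the need for assumptions on the sensor exactly when the star number is small. With unknown noisy dynamics and arbitrary rewards, the exact condition is approximate coverability.

Our results are statistical, and Algorithm 1 is not computationally efficient. The upper and lower bounds differ by logarithms and by powers of $H$ and the accuracy. In Section 6.1 they also differ by a factor $A$ and in the scale at which coverability is measured. We do not characterize unknown dynamics with a fixed reward. Theorem 6.3 shows that this case is not determined by the separate costs of learning the dynamics and the sensor.

## Appendix A: Proof of Theorem 4.1

Throughout this appendix, $n=\mathfrak s(M,\epsilon)+1$.

### A.1 Valuable sensors are detectable

**Lemma A.1.** *Let $\bar O$ be a sensor, and let $\nu$ be a finitely supported distribution on sensors with the same alphabet $\mathcal Y$. Put*

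$$I=\max_\pi\ \mathbb E_{O\sim\nu}\,\mathbb E^\pi_{\bar O}\sum_{h}D\big(O(x_h),\bar O(x_h)\big).$$

*Then $\min_{O\in\operatorname{supp}\nu}v_O^\star\le v^\star_{\bar O}+\epsilon+4\sqrt{nHI}$.*

*Proof.* Fix $\lambda>0$ and define

$$\delta_O(x,y)=\Big(1-\frac{O(y|x)}{\bar O(y|x)}\Big)_+,\qquad \ell(x,y)=\min\big\{1,\ \lambda\,\mathbb E_{O\sim\nu}\,\delta_O(x,y)^2\big\},$$

with $\delta_O(x,y)=0$ when $\bar O(y|x)=0$.

*Step 1: the center.* Define a sensor $O_\circ$ with alphabet $\mathcal Y\sqcup\mathcal X$. At $x$ it draws $y\sim\bar O(x)$. It then emits $x$ with probability $\ell(x,y)$, and $y$ otherwise. So it emits $y\in\mathcal Y$ with probability $u(y|x)=\bar O(y|x)(1-\ell(x,y))$, and it exposes the state with probability

$$e(x)=\sum_y\bar O(y|x)\ell(x,y)=\mathrm{TV}\big(O_\circ(x),\bar O(x)\big).$$

Since $1-t\le2(1-\sqrt t)$ on $[0,1]$, we have $\sum_y\bar O(y|x)\delta_O(x,y)^2\le4D(O(x),\bar O(x))$. Hence $e(x)\le4\lambda\,\mathbb E_\nu D(O(x),\bar O(x))$. Lemma E.1, with the expectation taken under $\bar O$, gives

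$$v^\star_{O_\circ}\le v^\star_{\bar O}+4\lambda I. \tag{2}$$

*Step 2: imitating a sensor from the center.* Define

$$\rho_O(x)=\sum_y\big(u(y|x)-O(y|x)\big)_+=\sum_y\bar O(y|x)\big(\delta_O(x,y)-\ell(x,y)\big)_+ .$$

If $\ell(x,y)\in\{0,1\}$, the corresponding term vanishes for every $O\in\operatorname{supp}\nu$. Otherwise, use $(\delta-\ell)_+\le\delta^2/(4\ell)$ and $\ell=\lambda\,\mathbb E_\nu\delta_O^2$. This gives

$$\mathbb E_{O\sim\nu}\,\rho_O(x)\le\frac1{4\lambda}\qquad\text{for every }x. \tag{3}$$

Process the output of $O_\circ$ as follows. Keep any symbol in $\mathcal Y$. Replace an exposed state $x$ by a draw from the distribution proportional to $(O(\cdot|x)-u(\cdot|x))_+$. This last vector has mass $e(x)+\rho_O(x)$, so the processed symbol has law

$$u(\cdot|x)+\frac{e(x)}{e(x)+\rho_O(x)}\big(O(\cdot|x)-u(\cdot|x)\big)_+,$$

where the second term is zero if $e(x)=0$. The excess of this law over $O(x)$ is $(u(\cdot|x)-O(\cdot|x))_+$. Its total variation distance from $O(x)$ is therefore $\rho_O(x)$.

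*Step 3: the disjoint sets.* Draw $O_1,\dots,O_{2n}$ independently from $\nu$. Write $\rho_i=\rho_{O_i}$, and let $\pi_i$ be an optimal policy for $O_i$, chosen as a function of $O_i$ alone. The sets

$$S_i=\{x:\rho_i(x)>\rho_j(x)\text{ for all }j\ne i\}$$

are pairwise disjoint. An agent with sensor $O_\circ\oplus S_i$ can sample exactly from $O_i(x)$ when $x\in S_i$. Otherwise it can apply Step 2 with $O=O_i$. Let it feed the resulting symbols to $\pi_i$. By Lemma E.1,

$$v^\star_{O_\circ\oplus S_i}\ge v^\star_{O_i}-\Delta_i,\qquad\Delta_i=\mathbb E^{\pi_i}_{O_i}\sum_h\rho_i(x_h)\mathbf 1\{x_h\notin S_i\}. \tag{4}$$

By the definition of $S_i$, we have $\rho_i(x)\mathbf 1\{x\notin S_i\}\le\sum_{j\ne i}\rho_j(x)$. The law $P^{\pi_i}_{O_i}$ does not depend on $O_j$ for $j\ne i$. So (3) gives $\mathbb E\Delta_i\le nH/(2\lambda)$.

By Markov's inequality, $\Delta_i\le nH/\lambda$ with probability at least $1/2$. Some realization therefore has at least $n$ such indices. Since $n>\mathfrak s(M,\epsilon)$, one of them satisfies $v^\star_{O_\circ\oplus S_i}<v^\star_{O_\circ}+\epsilon$. For that index, (2) and (4) yield

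$$v^\star_{O_i}\le v^\star_{\bar O}+\epsilon+4\lambda I+nH/\lambda .$$

Taking the infimum over $\lambda>0$ proves the lemma. ∎

**Lemma A.2.** *Let $\kappa=\alpha^2/(256nH^2)$. Every $O\in\Theta_k^+$ satisfies $\mathbb E_{\pi\sim p_k}D(P^\pi_O,P^\pi_{\bar O_k})\ge\kappa$.*

*Proof.* Let $\nu$ be any distribution on $\Theta_k^+$. Lemma A.1 with $\bar O=\bar O_k$ gives $I\ge\alpha^2/(64nH)$. The maximum defining $I$ is attained by a deterministic policy $\pi$. Apply Lemma E.2 to each pair $(x_h,y_h)$, and then the data processing inequality. This gives $I\le4H\,\mathbb E_{O\sim\nu}D(P^\pi_O,P^\pi_{\bar O_k})$. So against every $\nu$, some deterministic policy achieves $\kappa$. The game is finite, and the minimax theorem completes the proof. ∎

### A.2 Completing the proof

For each $h$, the mixture probabilities telescope:

$$\prod_{k}\bar O_k(y_h^k|x_h^k)=\frac1{|\Theta|}\sum_{O\in\Theta}\prod_kO(y^k_h|x^k_h)\ge e^{-L}\prod_kO_\star(y_h^k|x_h^k).$$

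Take logarithms, sum over $h$, and take expectations. The transition and policy factors cancel in the likelihood ratio of a trajectory, so

$$\sum_k\mathbb E\,\mathrm{KL}\big(P^{\pi_k}_{O_\star}\,\big\|\,P^{\pi_k}_{\bar O_k}\big)\le HL.$$

Since $D\le\mathrm{KL}$, the quantities

$$J_k=\tfrac12D\big(P^{\hat\pi_k}_{O_\star},P^{\hat\pi_k}_{\bar O_k}\big)+\tfrac12\,\mathbb E_{\pi\sim p_k}D\big(P^{\pi}_{O_\star},P^{\pi}_{\bar O_k}\big)$$

satisfy $\sum_k\mathbb EJ_k\le HL$. Take $K\ge6HL/\kappa=1536\,nH^3L/\alpha^2$. By Markov's inequality, the returned index has $J_k<\kappa/2$ with probability at least $2/3$.

On this event, Lemma A.2 shows that $O_\star\notin\Theta_k^+$. Also, $\mathrm{TV}\le\sqrt D$ gives $v_{O_\star}(\hat\pi_k)\ge v^\star_{\bar O_k}-\sqrt\kappa$. Hence

$$v^\star_{O_\star}-v_{O_\star}(\hat\pi_k)\le\epsilon+\alpha/2+\sqrt\kappa\le\epsilon+\alpha.\qquad∎$$

## Appendix B: Proof of Theorem 5.1

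We will run the learner on a reference sensor outside $\Theta$. Its behavior may be extended arbitrarily to data that no member of $\Theta$ can produce.

### B.1 Part (a)

Let $O,S_1,\dots,S_N$ witness the star number, and take $\Theta=\{O\oplus S_i:i\in[N]\}$. Run a learner with $K\le N/(4H)$ episodes on $O\oplus\emptyset$, and let $\hat\pi$ be its output. The run on $O\oplus S_i$ can be coupled to agree with this one unless $S_i$ is queried. At most $KH$ of the sets are queried.

Let $q_i$ be the probability that $\hat\pi$ visits $S_i$ under $O\oplus\emptyset$. The same coupling gives $v_{O\oplus S_i}(\hat\pi)\le v_O^\star+q_i$. So $\hat\pi$ is $(\epsilon-\alpha)$-optimal for $O\oplus S_i$ only if $q_i\ge\alpha$. Disjointness gives $\sum_iq_i\le H$, so at most $H/\alpha$ indices qualify. For uniformly random $i$, the success probability is at most $(KH+H/\alpha)/N\le1/2$. ∎

### B.2 Masking the signal

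For a labeling $\chi:\mathcal X\to[B]$, let $O\oplus_\chi S$ be the sensor that appends $\chi(x)$ on $S$ and $\bot$ elsewhere.

**Lemma B.1.** *Suppose that $S_1,\dots,S_N$ are disjoint, $N\geq 1$, and $v^\star_{O\oplus_\chi S_i}\ge v_O^\star+\epsilon$ for all $i$. Let $0<\alpha<\epsilon$, and let $m\ge4H$ be an integer. There is a class $\Theta$ with*

$$\log|\Theta|\le\log N+m\log(72Bm^2/\alpha^2)$$

*for which accuracy $\epsilon-\alpha$ requires at least $Nm/(8H)$ simulator episodes. Each sensor in $\Theta$ includes a sample from $O$ in its output.*

*Proof.* Choose a prime $q$ between $36Bm^2/\alpha^2$ and $72Bm^2/\alpha^2$, and regard $[B]$ as a subset of $\mathbb F_q$. For $i\in[N]$ and a polynomial $f$ over $\mathbb F_q$ of degree less than $m$, define the sensor $O_{i,f}$ as follows. At $x$ it emits $(y,z,w)$, where $y\sim O(x)$, $z$ is independent and uniform on $\mathbb F_q$, and

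$$w=\begin{cases}f(z)+\chi(x),&x\in S_i,\\ \text{an independent uniform element of }\mathbb F_q,&x\notin S_i.\end{cases}$$

These sensors form $\Theta$, and there are at most $Nq^m$ of them. The reference sensor $O_0$ has $z$ and $w$ independent and uniform at every state. Write $v_{i,f}$ and $v_0$ for the corresponding values, and note that $v_0^\star=v_O^\star$.

*What success requires.* A policy that knows $f$ can compute $w-f(z)$. It reads the result as a label if it lies in $[B]$, and as $\bot$ otherwise. This reproduces $O\oplus_\chi S_i$, except with probability at most $B/q$ per step. Since $HB/q\le\alpha/2$, we get $v^\star_{i,f}\ge v_0^\star+\epsilon-\alpha/2$. Success therefore requires

$$v_{i,f}(\hat\pi)-v_0(\hat\pi)\ge\alpha/2. \tag{5}$$

*Indistinguishability.* Fix $i$, draw $f$ uniformly, and put $\beta=m^2/q\le\alpha^2/36$. The values of $f$ at any $m$ distinct points are independent and uniform. So for independent uniform $z_1,\dots,z_m$, the list $(z_j,f(z_j))_{j\le m}$ is within total variation $\beta$ of a uniform list.

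Any adaptive experiment that draws at most $m$ observations from $S_i$ is a randomized function of this list. With a uniform list, it has exactly its law under $O_0$. Its laws under $O_{i,f}$, averaged over $f$, and under $O_0$ are thus within total variation $\beta$.

*The experiment.* Run a learner with $K\le Nm/(8H)$ episodes, aborting if it is about to exceed $m/2$ queries in $S_i$. Let $E_i$ be the event that it finishes. On $E_i$, run $\hat\pi$ for two independent episodes, with total rewards $R$ and $R'$. Set

$$Z=\mathbf 1_{E_i}\,\big(R-v_0(\hat\pi)\big)\big(R'-v_0(\hat\pi)\big)\in[-1,1].$$

The experiment draws at most $m/2+2H\le m$ observations from $S_i$. Under $O_0$, the mean of $Z$ is zero. Under $O_{i,f}$ with uniform $f$, conditioning on $f$ and the training run therefore gives

$$\mathbb E\Big[\mathbf 1_{E_i}\big(v_{i,f}(\hat\pi)-v_0(\hat\pi)\big)^2\Big]=\mathbb EZ\le2\beta.$$

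By (5) and Markov's inequality, the probability of finishing and succeeding is at most $8\beta/\alpha^2$. The probability of aborting is at most $\Pr_{O_0}(E_i^c)+\beta$.

In an uninterrupted run on $O_0$, at most $2KH/m\le N/4$ sets receive more than $m/2$ queries. Averaging over $i$, the original learner succeeds with probability at most $1/4+9\beta/\alpha^2\le1/2$. ∎

### B.3 Part (b)

Assume $N\ge1$. Apply Lemma B.1 with $B=X$, an injective $\chi$, and $m=\lfloor L/(2\iota)\rfloor$. Then $\max\{4H,L/(4\iota)\}\le m\le L$. Since $N\le X$, we have $\log|\Theta|\le\iota+m\iota\le L$. The lower bound is $Nm/(8H)\ge NL/(32H\iota)$. ∎

## Appendix C: Proofs for Section 6.1

### C.1 From coverability to disjoint regions

**Lemma C.1.** *Let $H\ge2$ and $p\in(0,1)$. There are a layer $h\ge2$, an integer $N\ge\mathrm{cov}(T,p)$, disjoint sets $S_1,\dots,S_N\subseteq\mathcal X_h$, and $q_i\in\mathcal D_h$ such that $q_i(S_i)\ge p$ for all $i$.*

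*Proof.* The minimum in the definition of $\mathrm{cov}$ is at least $1-p$ at every layer and equals $1-p$ at the first. So some $h\ge2$ attains the maximum. Let $N$ be the largest size of a family as in the statement at this layer.

Choose $q'_1,\dots,q'_{N+1}\in\mathcal D_h$ to maximize $F=\sum_x\max_jq'_j(x)$. Partition $\mathcal X_h$ into $N+1$ possibly empty cells according to the maximizing index. By the maximality of $N$, some $q'_j$ gives its own cell mass less than $p$.

Put $\mu=\max_{i\ne j}q'_i$, taken pointwise. Then $\|\mu\|_1\le N$ and $F\le\|\mu\|_1+p$. Replacing $q'_j$ by any $q\in\mathcal D_h$ cannot increase $F$, so

$$\|\mu\|_1+\sum_x\big(q(x)-\mu(x)\big)_+\le F\le\|\mu\|_1+p.$$

Thus $\mu$ is feasible, and $\mathrm{cov}(T,p)\le N$. ∎

### C.2 Proof of Theorem 6.1

Apply Lemma C.1 with $p=64\epsilon/\eta$.

*Reward and sensor.* Draw independent signs $\sigma(x')\in\{\pm1\}$ for $x'\in\mathcal X_h$, each positive with probability $1/4$. Fix a surjection $g:\mathcal A\to\{\pm1\}$. For $z\in\mathcal X_{h-1}\times\mathcal A$, let $b(z)=\sum_{x'}T(x'|z)\sigma(x')$. Define

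$$r(z)=\frac{1-|b(z)|}4,\qquad r(x',a')=\frac{1+g(a')\sigma(x')}4\quad(x'\in\mathcal X_h),$$

and let all other rewards be zero. The sensor $O$ is blank on layer $h$ and displays the state elsewhere. Given $z$, the best action at step $h$ earns $(1+|b(z)|)/4$ on average. Hence $v_O^\star=1/2$.

*The value of a region.* Consider the sensor $O\oplus_\sigma S_i$, which shows the sign on $S_i$. Through step $h-1$, follow a policy that realizes $q_i$; the states it needs are displayed. Given the resulting pair $z$, write $t=T(\cdot|z)$ and

$$P_\pm=t\big(S_i\cap\{\sigma=\pm1\}\big),\qquad W=\sum_{x'\notin S_i}t(x')\sigma(x'),\qquad W_\pm=(\pm W)_+ .$$

At step $h$, play the displayed sign if there is one, and otherwise play the sign of $W$. The gain over $1/2$ is

$$\tfrac14\,\mathbb E_z\big[P_++P_-+|W|-|P_+-P_-+W|\big]=\tfrac12\,\mathbb E_z\min\{P_++W_+,\ P_-+W_-\}.$$

Both arguments of the minimum lie in $[0,1]$. So the gain is at least $U_i/2$, where $U_i=\mathbb E_z[P_+(P_-+W_-)]$.

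*Choosing the signs.* Let

$$V_i=\mathbb E_z\sum_{x'\in S_i}t(x')(1-t(x'))\ge\eta p.$$

The law of $z$, and hence $V_i$, does not depend on $\sigma$. The quantity $P_-+W_-$ is at most the total mass of negative states, which is at most $1-t(x')$ for any positive $x'$. Thus $0\le U_i\le V_i$.

Now fix $z$ and put $s=t(S_i)$. The variables $P_+$ and $W$ are independent, and $\mathbb E_\sigma W_-\ge-\mathbb E_\sigma W=(1-s)/2$. Therefore

$$\mathbb E_\sigma\big[P_+(P_-+W_-)\big]\ge\frac3{16}\sum_{x'\in S_i}t(x')\big(s-t(x')\big)+\frac{s(1-s)}8\ge\frac18\sum_{x'\in S_i}t(x')\big(1-t(x')\big).$$

So $\mathbb E_\sigma U_i\ge V_i/8$. Together with $U_i\le V_i$, this gives $\Pr(U_i\ge V_i/16)\ge1/15$. Hence there is a choice of $\sigma$ for which at least $\lceil C/15\rceil$ of the sets have gain at least $\eta p/32=2\epsilon$.

Keep exactly $\lceil C/15\rceil$ such sets. Apply Lemma B.1 with $B=2$, gap $2\epsilon$, $\alpha=\epsilon$ and $m=\lfloor L/(2\iota)\rfloor$. The resulting class has $\log|\Theta|\le\log(1+C)+m\iota\le L$. It requires at least $Cm/(120H)\ge CL/(480H\iota)$ episodes. Its sensors include the output of $O$, so they display the state outside layer $h$. ∎

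### C.3 Proof of Proposition 6.2

HOP-V runs for $K'$ epochs of $H$ episodes each. In epoch $k$ it selects the triple $(\hat T_k,\hat O_k,\hat\pi_k)$ of largest value among the models in its likelihood confidence sets. Then, for each $h$, it runs $\hat\pi_k$ with a uniformly random action at step $h$. Let $q_{k,h}$ be the true law of $x_h$ under $\hat\pi_k$.

We use the following result from Appendix E of Lee et al. (2023), whose proof makes no use of low rank. With probability at least $5/6$, the true model stays in the confidence sets, and for all $k$ and $h$,

$$\sum_{j<k}\mathbb E_{x\sim q_{j,h},\,a\sim\mathrm{Unif}(\mathcal A)}\Big[\|T_\star(\cdot|x,a)-\hat T_k(\cdot|x,a)\|_1^2+\|O_\star(x)-\hat O_k(x)\|_1^2\Big]\le\beta,$$

where $\beta=\mathcal O(\log(2K'H|\mathcal T||\Theta|))$. Transition terms are zero at the last layer. Work on this event, and put

$$e_k(x)=\mathrm{TV}\big(O_\star(x),\hat O_k(x)\big)+\max_a\mathrm{TV}\big(T_\star(\cdot|x,a),\hat T_k(\cdot|x,a)\big)\le2 .$$

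Then $\sum_{j<k}\sum_xq_{j,h}(x)e_k(x)^2\le A\beta$. By optimism and Lemma E.1, the suboptimality of $\hat\pi_k$ is at most $\sum_h\sum_xq_{k,h}(x)e_k(x)$.

Let $p=\epsilon/(12H)$ and $C=\mathrm{cov}(T_\star,p)$. Fix $h$ and a feasible $\mu$ with $\|\mu\|_1\le C$. Put $u_k=\min\{q_{k,h},\mu\}$ and $G_k=\sum_{j<k}u_j$. We bound $\sum_{k,x}q_{k,h}(x)e_k(x)$ in three parts.

- Replacing $q_{k,h}$ by $u_k$ costs at most $2pK'$.
- The pairs $(k,x)$ with $G_k(x)<\mu(x)$ have total mass at most $2C$ under the $u_k$. They contribute at most $4C$.
- For the remaining pairs with $\mu(x)>0$, we have $u_k\le\mu\le G_k$, so $u_k^2/G_k\le2\mu\log(G_{k+1}/G_k)$. By Cauchy–Schwarz and telescoping, they contribute at most

$$\Big(\sum u_k^2/G_k\Big)^{1/2}\Big(\sum G_ke_k^2\Big)^{1/2}\le\sqrt{2C\log K'\cdot K'A\beta}.$$

The average suboptimality is therefore at most

$$\frac\epsilon6+\frac{4CH}{K'}+H\sqrt{\frac{2CA\beta\log K'}{K'}}.$$

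This is at most $\epsilon/5$ for some $K'=\widetilde{\mathcal O}(CAH^2\beta/\epsilon^2)$. By Markov's inequality, a uniformly chosen $\hat\pi_k$ is then $\epsilon$-optimal with overall probability at least $\frac56\cdot\frac45=\frac23$. The number of episodes is $HK'$. ∎

## Appendix D: Proof of Theorem 6.3

### D.1 Construction

The actions are $0$ and $1$, and every state records its step number. For $\theta\in\{0,1\}^n$, the transition function $T_\theta$ has three stages.

1. During steps $1,\dots,n$, the state records the actions, which form an address $u\in\{0,1\}^n$. The transition at step $n$ also appends a uniform password $w\in\{0,1\}^n$ and a flag $c=1$.
2. At step $n+j$, for $j\in[n]$, the flag is set to $0$ if the action differs from $w_j$. Otherwise it is unchanged.
3. At step $2n+j$, for $j\in[n]$, the bit $c\,\theta_j$ is appended to an initially empty register $s$.

The only reward is at step $3n+1$. It equals $1$ if $c=1$ and $s=u$, and $0$ otherwise. The kernel at step $2n+j$ is a mixture of two known kernels with weights $1-\theta_j$ and $\theta_j$. All other kernels are known. Let $\mathcal T=\{T_\theta\}$.

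### D.2 Upper bounds

*Part (a).* Fix $\theta$. For each password $w$ there is exactly one rewarded sequence of states, which we call $\Gamma_w$. Take any policy for $O\oplus S$, and run it under $O$ by always appending $\bot$. Trajectories that avoid $S$ keep their probabilities. The password is uniform under every policy, so

$$v^\star_{O\oplus S}\le v^\star_O+\Pr_w(\Gamma_w\text{ meets }S).$$

Over disjoint sets, the last terms sum to at most $H$. Hence $\mathfrak s((T_\theta,r),\epsilon)\le H/\epsilon$ for every $\epsilon$. Now apply Theorem 4.1 with both parameters equal to $\epsilon/2$.

*Part (b).* The first two stages do not depend on $\theta$. Knowing the sensor, the learner can compute a policy that maximizes the probability $p$ of finishing with $c=1$. If $p\le\epsilon$, every policy is $\epsilon$-optimal. Otherwise, with probability at least $1-e^{-2}$, one of $\lceil2/\epsilon\rceil$ runs finishes with $c=1$. In that run the register equals $\theta$, and the learner can then plan exactly.

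*Part (c).* With foresight, the learner reads $w$ from the state, recites it, and obtains $\theta$ in one episode. Part (a) then applies.

### D.3 Lower bound

*Part (d).* Let $O_\theta$ display $w$ in the second-stage states with $u=\theta$, and be blank elsewhere. Take $\Theta=\{O_\theta\}$. Draw $\theta$ uniformly and let the environment be $(T_\theta,O_\theta)$. Its optimal value is $1$.

Run the learner for $K$ episodes, and then run its output once. Couple this with a reference run that uses $T_{0^n}$ and the blank sensor. The two runs agree until an episode has $u=\theta$ or finishes with $c=1$.

The reference run is independent of $\theta$, and within each of its episodes the actions are independent of the current password. Each of the two events thus has probability $2^{-n}$ per episode. If neither ever occurs, the final episode earns nothing. Hence the expected value of the output policy is at most $2(K+1)2^{-n}$.

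Success with probability $2/3$ at $\epsilon=1/2$ requires this expectation to be at least $1/3$. So $K\ge2^n/6-1$. ∎

## Appendix E: Auxiliary Lemmas

These facts are standard. The first is the simulation lemma of Lee et al. (2023) in our normalization. The third uses the barycentric spanners of Awerbuch and Kleinberg (2008).

**Lemma E.1.** *The values of a policy $\pi$ in the models $(T,O)$ and $(T',O')$ differ by at most*

$$\mathbb E^\pi_{T,O}\sum_h\Big[\mathrm{TV}\big(O(x_h),O'(x_h)\big)+\mathrm{TV}\big(T(\cdot|x_h,a_h),T'(\cdot|x_h,a_h)\big)\Big].$$

*Proof.* Couple each emission and transition maximally until the first disagreement. The displayed sum bounds the probability that a disagreement occurs, and total rewards lie in $[0,1]$. ∎

**Lemma E.2.** *For joint laws $P=P_xP_{y|x}$ and $Q=Q_xQ_{y|x}$, we have $\mathbb E_{x\sim P_x}D(P_{y|x},Q_{y|x})\le4D(P,Q)$.*

*Proof.* The left side equals $D(P,P_xQ_{y|x})$. By the triangle inequality for $\sqrt D$, this is at most $2D(P,Q)+2D(Q_x,P_x)$. Data processing gives $D(Q_x,P_x)\le D(P,Q)$. ∎

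**Lemma E.3.** *If $T$ has rank at most $d$, then $\sum_{x\in\mathcal X_h}\max_{q\in\mathcal D_h}q(x)\le d$ for every $h$. In particular, $\mathrm{cov}(T,0)\le d$.*

*Proof.* The set $\mathcal D_h$ spans a space of dimension at most $d$. Choose a basis of this space from $\mathcal D_h$ with maximal volume. By Cramer's rule, every $q\in\mathcal D_h$ has coefficients in $[-1,1]$ in this basis. So $q$ is bounded pointwise by the sum of the basis vectors, which has mass at most $d$. ∎
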